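# Sharp Limits for Time Course Feature Screening with Binary Responses and Response-Dependent Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract:** Patients often leave a time course study because of outcomes that have already been recorded. The GEE-based screening procedure of Xu, Zhu and Li (2014) treats responses as missing completely at random and leaves the missing at random case open. We find the minimax limits of this problem in a marginal logistic model with $n$ subjects, $m\le n$ visits and $p$ binary covariates, where $\log p=n^{\alpha+o(1)}$ and $0<\alpha<1$. Covariate values are independent fair signs, inactive covariates are independent of the responses, and dropout has probability at most $\epsilon\le 1/2$ along every response path. With known dropout probabilities and $m\to\infty$, the sharp threshold for the squared signal is $2\log p/\{(1-\epsilon)nm\}$. If they are unknown functions of past responses, $\epsilon>0$ is fixed and $m=o(n\log n/\log p)$, then $m$ must be replaced by $\min\{m,\frac13\log_2(n^2\log p)\}$. For rules that threshold one estimating function linear in the covariates, it must be replaced by $\min\{m,\frac12\log_2(n\log p)\}$. Explicit procedures attain both thresholds. The lower bounds hold with one active covariate and conditionally uncorrelated responses.

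**Key words:** Dropout; Generalized estimating equations; Inverse probability weighting; Minimax lower bound; Missing at random; Sure screening property; Time course data.

## 1 Introduction

A time course design lets repeated visits make up for a small number of patients. This benefit depends on why visits are missed. In the renal cancer study analyzed by Xu, Zhu and Li (2014), the reasons were administrative, so responses could be regarded as missing completely at random (MCAR). Their procedure, GEES, screens all covariates by evaluating a generalized estimating function (Liang and Zeger, 1986) once, at the origin. They close by raising the case where missingness depends on observed outcomes, so that responses are missing at random (MAR). We ask how much of the benefit of repeated visits any procedure can retain in that case.

Sure screening was introduced by Fan and Lv (2008) and extended to generalized linear models by Fan and Song (2010). Longitudinal versions include those of Cheng et al. (2014) and Ghosh and Thoresen (2026). Zhu (2026) gives a lower bound for lists of prescribed size in continuous-time regression. We know of no lower bound for screening that accounts for dropout driven by earlier responses.

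In the missing data literature, the standard remedy is inverse probability weighting with a model for dropout (Robins, Rotnitzky and Zhao, 1995; Balan and Jankovic, 2018). Robins and Ritov (1997) showed that uniformly consistent estimation can be impossible when selection probabilities are unknown functions of a continuous variable. Robins et al. (2009) proved lower bounds under smoothness assumptions. Closest to our setting, Zeng et al. (2024) considered one stage of selection on a variable with $H$ categories. They bounded the squared error of standard estimators by order $H^2/n^2+1/n$, and proved a lower bound matching this up to logarithms. These results concern estimation of one mean or contrast. In a marginal model the coefficient is already identified by the first visit, and the question is how many later visits remain useful.

We answer this question for binary responses, independent sign covariates whose inactive members are independent of the responses, and $\log p=n^{\alpha+o(1)}$ with $0<\alpha<1$. Let the dropout probability be at most $\epsilon\le1/2$, and let $2\le m\le n$. Then not knowing the mechanism multiplies the minimax squared signal by a factor of order
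$$1+\min\{n\epsilon^2/\log p,\ m/\log n\}.$$
If also $m\to\infty$, $\epsilon=n^{-o(1)}$ and $m\log p=o(\epsilon^2n\log n)$, we obtain the exact constant: the effective number of visits stops growing at $\frac13\log_2(n^2\log p)$. One percent dropout is enough to cause this.

In the same regime, the single evaluation that makes GEES attractive has a price. Whatever working correlation or response-based weights are used, a linear score can exploit only $\frac12\log_2(n\log p)$ visits. This is the number that the $H/n$ bias of Zeng et al. (2024) suggests, but it is not the limit for screening. The remaining visits are recovered by comparing pairs of subjects with identical response histories.

Several tools are borrowed. Our weights redistribute mass in the manner of Efron (1967). Pair statistics, and hard instances built from heavy and light cells with matched moments, come from distribution testing (Paninski, 2008; Valiant, 2011; Batu et al., 2013). Here the instances must also satisfy the marginal regression model exactly at every visit.

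Section 2 describes the model and a weighted procedure, and Section 3 states the limits. Section 4 explains them through an example. Section 5 gives the optimal procedure, and Section 6 discusses scope. Proofs are in the Appendix.

## 2 GEE based screening under dropout

### 2.1 The marginal model and the dropout mechanism

Subjects are independent copies of $(X,Y,\tau)$. Here $Y\in\{-1,1\}^m$ is the response vector, $X=(X_{kj})$ is an $m\times p$ covariate matrix with rows $X_k^\top$, and $\tau\in\{1,\dots,m\}$ is the last visit attended. With this coding, the marginal logistic model is
$$E(Y_k\mid X)=\tanh(X_k^\top\beta),\qquad k=1,\dots,m. \tag{2.1}$$
The true model is $\mathcal M_0=\{j:\beta_j\ne0\}$. Write $Y_{\le k}=(Y_1,\dots,Y_k)$. Dropout depends only on past responses:
$$P(\tau=k\mid \tau\ge k,X,Y)=\lambda(Y_{\le k}),\qquad 1\le k<m. \tag{2.2}$$
The completion probability is $\pi(Y)=\prod_{k<m}\{1-\lambda(Y_{\le k})\}$. Dropout is MCAR if $\lambda(v)$ depends only on the length of the history $v$.

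We observe $(X_i,\tau_i,Y_{i,\le\tau_i})$ for $i=1,\dots,n$. The lower bounds allow the use of covariates recorded after dropout, but our procedures do not need them.

### 2.2 A weighted screening procedure

Take a horizon $L\le m$ and weights $w_i$ that vanish when $\tau_i<L$. Define
$$T_{ij}=\sum_{k\le L}X_{ikj}Y_{ik},\qquad \widehat G_j=\sum_{i=1}^n w_iT_{ij},$$
and select
$$\widehat{\mathcal M}=\{j:|\widehat G_j|>\gamma_n\},\qquad \gamma_n=\Big\{2L\log(2pn)\sum_iw_i^2\Big\}^{1/2}. \tag{2.3}$$
With $L=m$, the weights $w_i=1\{\tau_i=m\}/n$ give complete-case GEES under working independence. If $\pi$ is known, one can use $w_i=1\{\tau_i=m\}/\{n\pi(Y_i)\}$.

When $\pi$ is unknown, we estimate it without a model. For a history $v$ of length $k$, let $N(v)$ count the subjects with $\tau_i\ge k$ and $Y_{i,\le k}=v$. Let $N^+(v)$ count those among them with $\tau_i>k$. Set $w_{i1}=1/n$ and
$$w_{i,k+1}=w_{ik}\,\frac{N(Y_{i,\le k})}{N^+(Y_{i,\le k})}\quad\text{if }\tau_i>k, \tag{2.4}$$
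with $w_{i,k+1}=0$ otherwise. We call (2.3) with $w_i=w_{iL}$ the weighted GEES (WGEES).

**Remark 1.** We call a rule *linear* if it selects $\{j:|\sum_{i,k}\omega_{ik}X_{ikj}|>\gamma\}$. The coefficients $\omega_{ik}$ may be any functions of all observed responses and dropout times, and $\gamma$ may be any function of the data. This class contains (2.3). It also contains GEES with any working correlation that is fixed or estimated from residuals at $\beta=0$, together with any weighting or imputation based on the responses.

## 3 Limits of sure screening

Let $g_j=E(X_{kj}Y_k)$, which does not depend on $k$ under the conditions below. For $b>0$, let $\mathcal P(b)$ be the class of laws satisfying (C1)–(C4).

(C1). The entries of $X$ are independent uniform signs. Each column with $j\notin\mathcal M_0$ is independent of $Y$.

(C2). Model (2.1) holds, and the correlation matrix of $Y$ given $X$ has eigenvalues at most a constant $c_1\ge1$.

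(C3). Model (2.2) holds, and $\pi(y)\ge1-\epsilon$ for every $y$, where $0\le\epsilon\le1/2$.

(C4). $|\mathcal M_0|\le n$ and $\min_{j\in\mathcal M_0}|g_j|\ge b$.

The quantities $m,p,\epsilon$ may depend on $n$. We always assume (C5), and we add (C6) for the exact constants under an unknown mechanism.

(C5). $2\le m\le n$, and $\log p=n^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$.

(C6). $m\to\infty$, $\log(1/\epsilon)=o(\log n)$, and $m\log p=o(\epsilon^2n\log n)$.

Condition (C1) is a form of the partial orthogonality used by Fan and Song (2010). It excludes collinearity as a source of difficulty. Condition (C4) corresponds to the marginal signal condition of Xu, Zhu and Li (2014).

A sequence of rules *succeeds* at $b$ if $\inf_{\mathcal P(b)}P(\widehat{\mathcal M}=\mathcal M_0)\to1$. It *fails* at $b$ if
$$\inf_{\mathcal P(b)}P(\mathcal M_0\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le d)\to0\quad\text{whenever }\log d=o(\log p).$$
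Failure thus covers lists of any size polynomial in $n$. We call $b$ the *sharp threshold* for a class of rules if, for every fixed $\delta\in(0,1)$, some rule in the class succeeds at $(1+\delta)b$ and all rules in it fail at $(1-\delta)b$. Put
$$b_n(t)=\Big\{\frac{2\log p}{(1-\epsilon)nt}\Big\}^{1/2},\qquad L_1=\tfrac12\log_2(n\log p),\qquad L_2=\tfrac13\log_2(n^2\log p).$$

The first result is the benchmark.

**Theorem 1.** *Assume (C5) and $m\to\infty$. If $\lambda$ is known, or if $\mathcal P(b)$ is restricted to MCAR dropout, then the sharp threshold among all rules is $b_n(m)$.*

From now on, $\lambda$ is unknown.

**Theorem 2.** *Assume (C5), and let*
$$\psi_n^2=\frac{\log p}{nm}+\min\Big\{\frac{\epsilon^2}{m},\ \frac{\log p}{n\log n}\Big\}.$$
*There are constants $c,C>0$, depending only on $c_1$, such that a linear rule succeeds at $C\psi_n$ and every rule fails at $c\psi_n$.*

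**Remark 2.** The MCAR order is retained if and only if $\min\{n\epsilon^2/\log p,\ m/\log n\}$ is bounded. In particular, it is retained for fixed $m$. For fixed $\epsilon>0$ and $m\asymp n^\zeta$ with $0<\zeta<1-\alpha$, every rule loses a factor of order $m/\log n$ in squared signal.

**Theorem 3.** *Under (C5) and (C6), the sharp threshold among linear rules is $b_n(\min\{m,L_1\})$. It is attained by WGEES with $L=\min\{m,\lfloor L_1-\sqrt{\log n}\rfloor\}$.*

**Remark 3.** All our lower bounds use laws with $|\mathcal M_0|=1$ whose conditional correlation matrix is exactly the identity. They therefore persist when the true correlation is known.

## 4 An example

The following calculation shows how a small amount of dropout can erase the later visits.

**Example 1.** Let $m>5$ and $0<2b\le\epsilon$. Draw $Y$ uniformly and put $\sigma=Y_1\cdots Y_5$. Independently draw signs $(Z_1,\dots,Z_5)$ with density $1+b\sum_kz_k+b^2\sum_{k<l}z_kz_l$ relative to the uniform law. Given these variables, draw independent signs $Z_6,\dots,Z_m$ with mean $b_\sigma$, where
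$$b_{+}=2b/\epsilon,\qquad b_{-}=-2(1-\epsilon)b/\epsilon.$$
Set $X_{k1}=Y_kZ_k$, and let the other columns be independent noise.

Given $\sigma$, any four of $Y_1,\dots,Y_5$ are independent and uniform. It follows that $X$ is uniform and $E(Y_k\mid X)=bX_{k1}$ at every visit. The conditional correlation matrix has eigenvalues $1+O(mb^2/\epsilon^2)$.

Now let subjects with $\sigma=1$ leave after visit 5 with probability $\epsilon$. Since $(1-\epsilon)b_++b_-=0$, the expected score $E\sum_{k\le\tau}X_{k1}Y_k$ is $5b$, compared with $mb$ for complete data.

WGEES repairs this example because the relevant histories are common. The proofs instead use $H$ histories, each of probability slightly below $1/n$. The following informal count, which ignores logarithmic factors, explains the exponents.

A perturbation of size $a$ on these histories carries a signal of about $aH/n$. Hiding $b\approx(\log p/n)^{1/2}$ therefore requires $a\approx(n\log p)^{1/2}/H$. The constraint $a\le1$ gives $H\ge2^{L_1}$. Pairs of subjects who share a history still carry information of about $Ha^4$, and this falls below $\log p$ when $H\ge2^{L_2}$.

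## 5 PGEES: A pair-augmented GEE based screening

This count suggests adding a statistic that detects signal concentrated on rare histories.

Step 1. Apply WGEES with $L=\min\{m,\lfloor L_2-\sqrt{\log n}\rfloor\}$.

Step 2. For each history $h$ of length $L$ with $N(h)\ge2$, let $i(h)$ and $i'(h)$ be the first two subjects counted by $N(h)$. Compute
$$U_j=\sum_{h:N(h)\ge2}T_{i(h)j}T_{i'(h)j}.$$

Step 3. Add every $j$ with $U_j>\gamma_n'=L^2\{2^{L+1}\log(pn)\}^{1/2}$ to the selected set.

This procedure, PGEES, takes $O(npL)$ operations and does not use $b$ or $\epsilon$.

**Theorem 4.** *Under (C5) and (C6), the sharp threshold among all rules is $b_n(\min\{m,L_2\})$. It is attained by PGEES.*

**Remark 4.** When $m\ge L_2$, the best linear rule needs a squared signal larger than that of PGEES by the factor $L_2/L_1\to2(2+\alpha)/\{3(1+\alpha)\}>1$. The lower bound in Theorem 4 also covers iterative, penalized and doubly robust procedures.

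## 6 Discussion

In the model studied here, GEES extends to MAR dropout without loss in order when the number of visits is at most logarithmic in $n$. Under (C6), further visits bring no first-order minimax gain. A guarantee that uses them must restrict the dropout mechanism or the higher-order dependence among responses. The first two moments do not suffice.

The lower bounds carry over to every model containing ours. The upper bounds and exact constants rely on binary responses and on (C1). We have not determined the constants for correlated covariates or for polynomially small $\epsilon$. The results are asymptotic, and the horizons were chosen for the proofs. Their finite-sample calibration remains to be studied.

## 7 Appendix

Throughout, $n$ is large, so that $L_1\le L_2\le\log_2n$. "With high probability" means with probability tending to one uniformly over $\mathcal P(b)$. We first recall two standard inequalities (Boucheron et al., 2013, Chapter 2).

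**Lemma 7.1.** *(Hoeffding; Bernstein) Let $\xi_i$ be independent, $S=\sum_i(\xi_i-E\xi_i)$ and $u>0$.*

*(a) If $|\xi_i|\le a_i$, then $P\{S>(2u\sum_ia_i^2)^{1/2}\}\le e^{-u}$.*

*(b) If $|\xi_i|\le a$ and $\sum_iE\xi_i^2\le v$, then $P\{S>(2uv)^{1/2}+au\}\le e^{-u}$.*

By (C1) and (2.2), an inactive column consists of independent uniform signs given all responses and dropout times. Part (a) gives $P(|\widehat G_j|>\gamma_n)\le1/(pn)$ and $P(U_j>\gamma_n')\le1/(pn)$ for $j\notin\mathcal M_0$. Hence, with high probability, none of our procedures selects an inactive covariate. For the upper bounds it remains to treat $j\in\mathcal M_0$.

**Lemma 7.2.** *Let $L=m$ and $w_i=1\{\tau_i=m\}\omega(Y_i)/n$, where $\omega$ is a nonrandom function with values in $[1,2]$. With high probability, for all $j\in\mathcal M_0$,*
$$\gamma_n^2=\{2+o(1)\}E(\pi\omega^2)\frac{m\log p}{n},\qquad \widehat G_j=E(\pi\omega T_j)+o\Big(m|g_j|+\sqrt{\frac{m\log p}{n}}\Big).$$
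*Moreover, $ET_j=mg_j$ and $\operatorname{Var}(T_j)\le c_1m$.*

*Proof.* Put $\mu_k=E(Y_k\mid X)$. By (C2), $\operatorname{Var}(T_j\mid X)\le c_1\sum_k(1-\mu_k^2)$. The rows of $X$ are independent, so $\operatorname{Var}\{E(T_j\mid X)\}\le\sum_kE\mu_k^2$. These give the variance bound.

Each summand of $n\widehat G_j$ is bounded by $2m$ and has second moment at most $4(c_1m+m^2g_j^2)$. Apply Lemma 7.1(b) with $u=2\log n$, and use $|\mathcal M_0|\le n$ and (C5). The statement about $\gamma_n$ follows from Lemma 7.1(a). □

For a history $v$ of length $k\le L$, let $P(v)=P(Y_{\le k}=v)$ and $\theta_j(v)=E(T_j\mid Y_{\le k}=v)$. Histories of probability zero are ignored. Put $\ell=(\log n)^4$, call $v$ *rare* if $P(v)<4\ell/n$, and define
$$B_j=\sum_{h\text{ rare},\ |h|=L}P(h)|\theta_j(h)|.$$

**Lemma 7.3.** *For WGEES with $L\le L_2$, with high probability and for all $j\in\mathcal M_0$,*
$$\gamma_n\le\{1+o(1)\}L\,b_n(L),\qquad |\widehat G_j-Lg_j|\le3\ell LB_j+o\{(\log p/n)^{1/2}\}.$$

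*Proof.* There are at most $2^{L+1}\le2n$ histories. Given $N(v)$, the count $N^+(v)$ is binomial with success probability $1-\lambda(v)\ge1/2$. Also, $EN(v)\ge nP(v)/2$. By Lemma 7.1, with high probability,

(i) $|N^+(v)/N(v)-1+\lambda(v)|\le(\log n)^{-3/2}$ whenever $|v|<L$ and $N(v)\ge\ell$;

(ii) every $v$ with $N(v)<\ell$ is rare.

We work on this event. If all histories in the product (2.4) defining $w_{ik}$ have $N(v)\ge\ell$, then (i) gives $w_{ik}\le\{1+o(1)\}/\{(1-\epsilon)n\}$.

Otherwise, let $v$ be the first of them with $N(v)<\ell$. A one-step extension $v''$ of a history $v'$ has $N(v'')\le N^+(v')$. The factors from $v$ onward therefore have product at most $N(v)$, and $w_{ik}\le3\ell/n$. At most $2^{L+1}\ell$ subjects are of this second kind. Since $\sum_iw_{ik}\le1$,
$$\sum_iw_{ik}^2\le\frac{1+o(1)}{(1-\epsilon)n}+\frac{18\ell^32^L}{n^2}=\frac{1+o(1)}{(1-\epsilon)n},\qquad k\le L. \tag{7.1}$$
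This proves the bound on $\gamma_n$.

Redistribution preserves the total weight at a history unless everyone there leaves. Hence
$$\begin{aligned}\widehat G_j-Lg_j={}&\sum_{k=1}^L\sum_iw_{ik}\{\theta_j(Y_{i,\le k})-\theta_j(Y_{i,\le k-1})\}\\&+\sum_iw_{iL}\{T_{ij}-\theta_j(Y_{i,\le L})\}-\sum_{k<L}D_{kj},\end{aligned}$$
where $D_{kj}$ is the sum of $w_{ik}\theta_j(Y_{i,\le k})$ over subjects with $N^+(Y_{i,\le k})=0$.

For the $k$th inner sum, condition on attendance through visit $k$ and observed responses through visit $k-1$. The weights are then fixed, and by (2.2) the summands are independent and centered. The same holds for the sum involving $T_{ij}$, given attendance and observed responses through visit $L$. By Lemma 7.1(a) with $u=2\log n$ and (7.1), these terms total $O\{n^{-1/2}(\log n)^{5/2}\}$ for all $j\in\mathcal M_0$, with high probability.

By (i) and (ii), only rare histories contribute to $D_{kj}$. Thus
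$$|D_{kj}|\le\frac{3\ell}{n}\sum_i1\{Y_{i,\le k}\text{ is rare}\}\,|\theta_j(Y_{i,\le k})|.$$
The summands, viewed as functions of the complete data, are independent and bounded by $L$. Their mean is at most $B_j$, because extensions of rare histories are rare. Lemma 7.1(a) gives $|D_{kj}|\le3\ell\{B_j+2L(\log n/n)^{1/2}\}$ for all $k$ and $j\in\mathcal M_0$, with high probability. Since $\log p$ exceeds every power of $\log n$, the claim follows. □

The next lemma lets us handle linear rules with arbitrary coefficients.

**Lemma 7.4.** *Let $P_c\le2Q_c$ be finitely many pairs of symmetric probability laws on the line. Let $V$ and $V^0$ be sums of independent variables with laws $P_c$ and $Q_c$, respectively. For all real $x$ and $t\ge0$,*
$$P(|x+V|>t)\le2\{P(|x+V^0|>t)\}^{1/2}.$$

*Proof.* Take independent $V_c\sim P_c$, $V_c'\sim2Q_c-P_c$ and uniform signs $e_c$. Put $V=\sum V_c$ and $\widetilde V=\sum e_cV_c$. Then $V^0$ has the law of
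$$(V+\widetilde V)/2+\sum_{c:e_c=-1}V_c'.$$
The last sum is symmetric given all $e_c$ and $V_c$. Given all $|V_c|$, the variables $V$ and $\widetilde V$ are independent and identically distributed. For every real $y$, therefore,
$$P(V^0>y)\ge\tfrac12P(V>y,\widetilde V>y)\ge\tfrac12P(V>y)^2.$$
Apply this to both tails. □

**Construction of the hard laws.** Split the visits into consecutive nonempty blocks $I_0,\dots,I_J$, where $0\le J\le2$ and $L_0=|I_0|\ge2$. Choose $\epsilon_0\ge0$ and $\epsilon_1,\dots,\epsilon_J>0$ with total at most $\epsilon$. Densities on sign cubes are taken relative to the uniform law. Call a density *matched* if, under it, $Ez_k=b$ and $Ez_kz_l=b^2$ for all $k\ne l$.

*Cells.* For a block of length $M\ge2$, let $t=\lceil3\log_2M\rceil$. Choose $u_1,\dots,u_M\in\mathbb F_2^t$ successively, each avoiding all sums of at most three earlier vectors. This is possible because there are fewer than $M^3$ such sums, including the empty one. Any four of the chosen vectors are linearly independent. The cosets of the subgroup
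$$\{((-1)^{\langle u_k,\xi\rangle})_{k\le M}:\xi\in\mathbb F_2^t\}$$
partition $\{-1,1\}^M$ into at least $2^M/(2M^3)$ *cells*. Under the uniform law on a cell, any four coordinates are independent uniform signs.

*Matched densities.* On $I_0$ use
$$A(z)=1+b\sum_kz_k+b^2\sum_{k<l}z_kz_l=\tfrac12\Big(1+b\sum_kz_k\Big)^2+\tfrac12(1-L_0b^2),$$
which is a matched density when $L_0b^2\le1$.

For each $r\ge1$ we define a number $\rho$, an odd function $\phi^{o}$ and an even function $\phi^{e}$ on $\{-1,1\}^{I_r}$. Both functions are centered. When $\rho\le1$, both are bounded by one and $1+\rho(\phi^o+\phi^e)/2$ is matched. Write $M=|I_r|$. If $r<J$, take
$$\rho=2bM,\qquad \phi^o=M^{-1}\sum_kz_k,\qquad \phi^e=bM^{-1}\sum_{k<l}z_kz_l.$$
If $r=J$, put $S=M^{-1/2}\sum_kz_k$ and $\chi=\operatorname{sgn}(S^2-1)$, and take
$$\rho=C_0b\sqrt m,\qquad \phi^o=\frac{2b\sqrt M\operatorname{sgn}(S)}{\rho\,E|S|},\qquad \phi^e=\frac{2b^2(M-1)(\chi-E\chi)}{\rho\,E|S^2-1|}.$$
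Here expectations are under the uniform law, and $\phi^e=0$ if $M=1$. Matching follows from exchangeability and $S^2-1=M^{-1}\sum_{k\ne l}z_kz_l$. The expectations in the denominators are positive and have positive limits as $M\to\infty$. An absolute constant $C_0\ge1$ therefore gives the required bounds.

*Random parameters.* Each level $r\ge1$ has an even integer $H$, a fixed integer $K\ge1$ and a number $\nu>0$. We suppress the index $r$ on these parameters. Among the cells of $I_{r-1}$, choose $H$ *light* cells of probability $\nu/n$ each, and one *heavy* cell of probability $1-q$, where $q=H\nu/n$. Set $\phi_c=\phi^o$ for half of the light cells and $\phi_c=\phi^e$ for the others.

Independently for each light cell, draw
$$(\lambda_c,\sigma_c)=\big(i\epsilon_r/K,\ (-1)^{K-i}\big),\qquad i=0,\dots,K,$$
with probability proportional to $\binom Ki/(1-i\epsilon_r/K)$. A $K$th difference annihilates polynomials of lower degree, so
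$$E\{\sigma_c(1-\lambda_c)f(\lambda_c)\}=0\quad\text{if }\deg f<K. \tag{7.2}$$
The $K$th difference of $1/(1-x)$ at zero with step $h$ is $K!h^K/\prod_{i=0}^K(1-ih)$. The normalizing sum is at most $2^{K+1}$. Consequently,
$$\bar\sigma:=E\sigma_c\ge\tfrac12(\epsilon_r/6)^K. \tag{7.3}$$
Put $a=\rho/(q\bar\sigma)$. At each level we require
$$2|I_{r-1}|^3(H+1)\le2^{|I_{r-1}|},\qquad q\le\tfrac12,\qquad Ka\le\tfrac12,\qquad H\nu^{K+1}\to0. \tag{7.4}$$
These imply $\rho\le1$ and $\nu\to0$.

Attach to a light cell the density $f_c=1+a\sigma_c\phi_c$ on $I_r$. Attach to the heavy cell the hazard $\lambda_c=0$ and the density $f_c=1+\Delta$, where
$$\Delta=\frac{a\nu}{n(1-q)}\sum_{c\text{ light}}(\bar\sigma-\sigma_c)\phi_c,\qquad |\Delta|\le2a\le1.$$
For every draw of the parameters, the probability-weighted average of the $f_c$ is exactly $1+\rho(\phi^o+\phi^e)/2$.

*The law with active covariate $j$.* Generate each subject as follows.

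1. Draw independent cell labels $c_1,\dots,c_J$ with the probabilities above.
2. Draw $Y_{I_{r-1}}$ uniformly from $c_r$ for $1\le r\le J$, and draw $Y_{I_J}$ uniformly.
3. Independently given the labels, draw $Z_{I_0}\sim A$ and $Z_{I_r}\sim f_{c_r}$.
4. Set $X_{kj}=Y_kZ_k$, and fill the other columns with independent uniform signs.
5. Use dropout hazard $\epsilon_0$ after visit 1, hazard $\lambda_{c_r}$ after the last visit of $I_{r-1}$, and zero elsewhere.

This law belongs to $\mathcal P(b)$. To see this, fix the labels and the value of column $j$. On every nonfinal block, the density of $Z$ has degree at most two. After multiplication by at most two coordinates, its average over $Y$ in a cell equals its average over the whole cube. On the final block, $Y$ is already uniform.

It follows that $X$ is uniform and independent of the labels. It also follows that the first two moments of $Z$ given $X$ and the labels are those of $A\prod_rf_{c_r}$. Averaging over the independent labels gives
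$$E(Y_k\mid X)=bX_{kj},\qquad E(Y_kY_l\mid X)=b^2X_{kj}X_{lj}\quad(k\ne l).$$
Thus (2.1) holds with $\beta_j=\operatorname{artanh}b$ and all other coefficients zero. The conditional correlation is the identity, and $g_j=b$. Finally, $c_r$ is a function of $Y_{I_{r-1}}$, so (C3) holds.

**Lemma 7.5.** *Suppose that (7.4) holds at each level, that $L_0b^2\to0$, and that*
$$\limsup_n\frac{nb^2\{1+(1-\epsilon_0)L_0\}}{2\log p}<1. \tag{7.5}$$
*Then every linear rule fails at $b$. If also $H\binom K2a^4=o(\log p)$ at each level, then every rule fails at $b$.*

*Proof.* It suffices to bound the success probability averaged over $j$ and the random parameters. We append all cell labels to the data.

First replace each $\Delta$ by zero. The Kullback–Leibler divergence of the original sample from the modified one is at most $n\sum_r\|\Delta\|_2^2$. Its mean over the parameters is at most $\sum_r4q\nu a^2=o(1)$. By Pinsker's inequality, the replacement changes the average success probability by $o(1)$.

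Let $P_j$ be the resulting mixture law. Let $Q$ be the same mixture with $X$ uniform and independent of everything else. Let $\mathcal E$ be the event that no light cell has more than $K$ subjects. Under each of these laws, $P(\mathcal E^c)\le\sum_rH\nu^{K+1}=o(1)$.

*The likelihood ratio.* Write $z_{ik}=X_{ikj}Y_{ik}$. Unobserved blocks integrate to one by the averaging property used above. The first block contributes
$$W_j=\prod_{i:\tau_i=1}(1+bz_{i1})\prod_{i:\tau_i>1}A(z_{i,I_0}).$$
Consider a light cell at level $r$. Suppose $N\le K$ of its subjects reach the end of $I_{r-1}$, and a set $F$ of them continue. The cell contributes
$$E\Big[\lambda_c^{N-|F|}(1-\lambda_c)^{|F|}\prod_{i\in F}\{1+a\sigma_c\phi_c(z_{i,I_r})\}\Big].$$
Terms of odd degree in $\sigma_c$ require $|F|\ge1$, and they vanish by (7.2). Terms of even degree do not involve $\sigma_c$. On $\mathcal E$ we therefore have
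$$\frac{dP_j}{dQ}=W_j\prod_c\Gamma_c,\qquad \Gamma_c=\sum_{D\subset F,\ |D|\text{ even}}a^{|D|}\prod_{i\in D}\phi_c(z_{i,I_r}), \tag{7.6}$$
where the product runs over the light cells of all levels.

Under $Q$, condition on labels, responses and dropout times. The factors in (7.6) are then independent with mean one. Also, $0\le\Gamma_c\le(1+a)^K\le2$. The terms of $\Gamma_c$ are orthogonal, so for $0<u\le1$, conditionally,
$$E_Q\Gamma_c^{1+u}\le(E_Q\Gamma_c^2)^u\le\Big\{\sum_{t\ge0}\binom K{2t}a^{4t}\Big\}^u\le\exp\Big\{u\binom K2a^4\Big\}. \tag{7.7}$$

For $x\ge-1$,
$$(1+x)^{1+u}\le1+(1+u)x+\tfrac12u(1+u)x^2+|x|^3.$$
Under the uniform law, $E(A-1)^2=\{1+o(1)\}L_0b^2$. Khintchine's inequality gives $E|A-1|^3=O\{(L_0b^2)^{3/2}\}$. Treating $1+bz_1$ in the same way, we obtain
$$\log E_QW_j^{1+u}\le\tfrac u2\{1+u+o(1)\}\,nb^2\{1+(1-\epsilon_0)L_0\}.$$
By (7.5), there are fixed $u,\kappa>0$ with $E_QW_j^{1+u}\le p^{u(1-\kappa)}$ for large $n$.

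Let $\mathcal A_1,\dots,\mathcal A_p$ be events of which at most $d$ occur at once. Hölder's inequality gives
$$\frac1p\sum_jE_Q(W_j1_{\mathcal A_j})\le\{p^{u(1-\kappa)}(d/p)^u\}^{1/(1+u)}\to0. \tag{7.8}$$

*Arbitrary rules.* Take $\mathcal A_j=\{j\in\widehat{\mathcal M},|\widehat{\mathcal M}|\le d\}$. By (7.7) and the additional hypothesis, replacing $W_j$ by $W_j\prod_c\Gamma_c1_{\mathcal E}$ multiplies the bound in (7.8) by $p^{o(1)}$. Hence $p^{-1}\sum_jP_j(\mathcal A_j)\to0$.

*Linear rules.* Let $G_j$ be the linear score, and let $t_j$ be the $d$th largest of $|G_l|$, $l\ne j$. Retaining $j$ in a list of size at most $d$ implies $\mathcal A_j=\{|G_j|>t_j\}$. At most $d$ of these events occur.

Condition on the labels, observed responses, dropout times, the other columns, and the entries of column $j$ appearing in $W_j$. This fixes $t_j$ and the coefficients of $G_j$. On $\mathcal E$, the remaining entries have density $\prod_c\Gamma_c$ under $P_j$ and are uniform under $Q$.

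The factors $\Gamma_c$ involve disjoint sets of entries. Each is at most 2. Each is also unchanged when all its entries change sign, because $\phi_c$ is odd or even and $|D|$ is even. Lemma 7.4 therefore applies to $G_j$. With the Cauchy–Schwarz inequality and $E_QW_j=1$, it yields
$$P_j(\mathcal A_j\cap\mathcal E)\le2\{E_Q(W_j1_{\mathcal A_j})\}^{1/2}.$$
Average over $j$ and use (7.8). □

We will twice use the following *terminal level*. It has $r=J$, follows a block of length $\bar L=\lceil4\log_2n\rceil$, and takes $K=1$, $H=2n^3$ and $\nu=1/(4n^2)$. Then $q=1/2$ and $H\nu^2\to0$. By (7.3),
$$a\le24C_0b\sqrt m/\epsilon_J. \tag{7.9}$$
It satisfies (7.4) whenever this bound is at most $1/2$, and it has $H\binom K2a^4=0$.

**Proof of Theorem 1.** For known $\lambda$, apply Lemma 7.2 with $\omega=1/\pi$. Then $E(\pi\omega T_j)=mg_j$ and $E(\pi\omega^2)\le1/(1-\epsilon)$. Under MCAR, $\pi$ is a constant at least $1-\epsilon$, and we take $\omega=1$. The mean is then $\pi mg_j$, and $E(\pi\omega^2)=\pi$. In both cases every active covariate with $|g_j|\ge(1+\delta)b_n(m)$ is selected with high probability.

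For the lower bound, apply Lemma 7.5 with $J=0$, $L_0=m$, $\epsilon_0=\epsilon$ and $b=(1-\delta)b_n(m)$. All these laws share one MCAR mechanism, which may be revealed. □

**Proof of Theorem 2.** Since $\pi$ takes values in $[1-\epsilon,1]$,
$$|E(\pi T_j)|\ge m|g_j|E\pi-|\operatorname{Cov}(\pi,T_j)|\ge\tfrac12m|g_j|-\tfrac12\epsilon\sqrt{c_1m}.$$
By Lemma 7.2, complete-case GEES succeeds once $b^2$ exceeds a sufficiently large multiple of $\log p/(nm)+\epsilon^2/m$.

Next take WGEES with the horizon in Theorem 3. Since $B_j\le4\ell L2^L/n$ and $2^L\le2^{-\sqrt{\log n}}(n\log p)^{1/2}$,
$$\ell LB_j=o\{(\log p/n)^{1/2}\}. \tag{7.10}$$
Also $L/\min\{m,L_1\}\to1$. By Lemma 7.3, WGEES succeeds at $(1+\delta)b_n(\min\{m,L_1\})$ under (C5) alone. The better of these two rules succeeds at $C\psi_n$.

For the lower bound, take $b=c\psi_n$ and $\epsilon_0=0$. If $m\le\bar L$ or $\psi_n^2\le2\log p/(nm)$, then $nmb^2\le8c^2\log p$. Lemma 7.5 applies with $J=0$ for small $c$.

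Otherwise, $m>\bar L$ and $b^2\le2c^2\min\{\epsilon^2/m,\log p/(n\log n)\}$. Take $J=1$, $L_0=\bar L$ and a terminal level with $\epsilon_1=\epsilon$. For a small absolute constant $c$, (7.5) holds and the bound (7.9) is at most $1/2$. Lemma 7.5 applies again. □

**Proof of Theorems 3 and 4.** The upper bound in Theorem 3 was established after (7.10).

*Upper bound in Theorem 4.* Given attendance and observed responses through visit $L$, the terms of $U_j$ are independent. They are bounded by $L^2$ and have means $\theta_j(h)^2$. By Lemma 7.1(a), with high probability,
$$U_j\ge\sum_{|h|=L}1\{N(h)\ge2\}\theta_j(h)^2-\gamma_n'\quad\text{for all }j\in\mathcal M_0.$$

For the analysis, extend the sample to an infinite sequence and let $n'$ be an independent Poisson variable with mean $n/2$. Let $N'(h)$ be the counts among the first $n'$ subjects. They are independent Poisson variables with means at least $nP(h)/4$. With high probability $n'\le n$, and then $N'(h)\le N(h)$.

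A Poisson variable with mean $x$ is at least 2 with probability at least $\min(x,1)^2/(2e)$. For rare $h$, this gives $P\{N'(h)\ge2\}\ge n^2P(h)^2/(32e\ell^2)$. Lemma 7.1(a) and the Cauchy–Schwarz inequality now show that, with high probability and for all $j\in\mathcal M_0$,
$$U_j\ge\frac{n^2}{32e\ell^2}\sum_{h\text{ rare},\,|h|=L}P(h)^2\theta_j(h)^2-2\gamma_n'\ge\frac{n^2B_j^2}{32e\ell^22^L}-2\gamma_n'.$$
If an active $j$ is not added in Step 3, then $U_j\le\gamma_n'$, and so
$$B_j^2=O\Big(\frac{\ell^2L^22^{3L/2}\sqrt{\log p}}{n^2}\Big)=O\Big(\ell^2L^2\,2^{-\frac32\sqrt{\log n}}\,\frac{\log p}{n}\Big).$$
Thus (7.10) holds for this $j$. Since $L/\min\{m,L_2\}\to1$, Lemma 7.3 shows that Step 1 selects $j$ whenever $|g_j|\ge(1+\delta)b_n(\min\{m,L_2\})$.

*Lower bounds.* Let $L_*=L_1$ for Theorem 3 and $L_*=L_2$ for Theorem 4. Put $b=(1-\delta)b_n(\min\{m,L_*\})$. Fix $0<\eta<(1-\alpha)/6$ such that
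$$(1-\delta)^2(1+2\eta)(1+7\eta)<1.$$
Take
$$L_0=\min\{m,\lceil L_*+3\eta\log_2n\rceil\},\qquad \epsilon_0=(1-2\eta)\epsilon,\qquad \epsilon_1=\epsilon_2=\eta\epsilon.$$
Then $L_0\le(1+7\eta)\min\{m,L_*\}$ and $1-\epsilon_0\le(1+2\eta)(1-\epsilon)$. Since $m\to\infty$, (7.5) holds. Also $L_0b^2=O(\log p/n)\to0$.

If $m=L_0$, take $J=0$. If $L_0<m\le L_0+\bar L$, take $J=1$. Otherwise take $J=2$, with $|I_1|=\bar L$ and a terminal second level. In that last case $b^2=O\{\log p/(n\log n)\}$, so the bound (7.9) tends to zero by (C6).

When level 1 is present, give it the parameters
$$\nu=n^{-\eta},\qquad K=\lceil1/\eta\rceil,\qquad H=2\lceil2^{L_*}n^{2\eta}\rceil.$$
The choice of $L_0$ provides enough cells. The choice of $\eta$ gives $H\le n$, so $q\to0$ and $H\nu^{K+1}\to0$. At this level $\rho=O(b\log n)$, and $\bar\sigma=n^{-o(1)}$ by (7.3) and (C6). Therefore
$$a\le\frac{n^{\eta+o(1)}(n\log p)^{1/2}}{H}\le n^{-\eta+o(1)}\to0.$$
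Hence (7.4) holds, and Lemma 7.5 shows that every linear rule fails. This proves Theorem 3.

Finally, if $L_*=L_2$, then $H^3\ge n^{2+6\eta}\log p$, and
$$Ha^4\le\frac{n^{2+4\eta+o(1)}(\log p)^2}{H^3}\le n^{-2\eta+o(1)}\log p=o(\log p).$$
By the second part of Lemma 7.5, every rule fails. This proves Theorem 4. □
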